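# Minimax Rates and a Sharp Central Limit Theorem for Fréchet Bounds in Weak Supervision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without ground truth labels, the performance of a weakly supervised classifier is identified only up to a pair of Fréchet bounds. Maia Polo et al. proved a central limit theorem for smoothed versions of these bounds, with the smoothing level $\varepsilon$ and the number $S$ of weak-label patterns both fixed. We determine the difficulty of the problem jointly in $\varepsilon$, $S$ and the sample size $n$. For a fixed number of classes and a known label model, the minimax error over $[0,1]$-valued metrics has exact order
$$n^{-1/2}+r,\qquad r=\eta\,\varepsilon\log\big(1+\eta e^{1/\varepsilon}\big),\qquad \eta=\min\Big\{1,\sqrt{\tfrac{S}{n\log(eS)}}\Big\}.$$
This holds for all $0\le\varepsilon\le1$, with $r=\eta$ for the unsmoothed bounds. Uniformly over distributions, the central limit theorem is attainable if and only if $\sqrt n\,r\to0$. For fixed $\varepsilon>0$ this means $S=o(\sqrt n\log n)$, and for fixed $S$ it means $\liminf\varepsilon\log n\ge2$. Our estimator extrapolates optimal assignment values across subsample sizes. It needs no positivity, margin or uniqueness assumption, and its rate is strictly better than that of the plug-in estimator when $S$ is large.

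## 1 Introduction

In programmatic weak supervision [15], a classifier $h$ is trained from features $X$ and a vector $Z$ of weak labels. The true label $Y$ is never seen, but a label model supplies an estimate of $P_{Y\mid Z}$. The marginals $P_{X,Z}$ and $P_{Y,Z}$ do not determine a metric such as accuracy. Maia Polo, Maity, Yurochkin, Banerjee and Sun [13] therefore proposed estimating the range of values compatible with them.

Their main theorem says that a plug-in estimator of the smoothed endpoints is asymptotically normal. It fixes the smoothing level $\varepsilon>0$ and the set $\mathcal Z$ of weak-label patterns, and it assumes bounded dual optimizers. In applications, $\varepsilon$ must be small for the smoothed endpoints to be close to the true ones. Also, $\mathcal Z$ is large: ten binary labeling functions that may abstain allow $3^{10}=59049$ patterns. Slow convergence for large $\mathcal Z$ is listed as a limitation in [13]. We find the exact price of both effects.

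**Fréchet bounds:** Let $\mathcal Y$ and $\mathcal Z$ be finite, with $K=|\mathcal Y|\ge2$ and $S=|\mathcal Z|$, and let $\mathcal X\subset\mathbb R^{d_X}$. For a measurable $g:\mathcal X\times\mathcal Y\times\mathcal Z\to[0,1]$, set
$$L=\inf_{\pi\in\Pi}\mathbb E_\pi[g(X,Y,Z)],\qquad U=\sup_{\pi\in\Pi}\mathbb E_\pi[g(X,Y,Z)],$$
where $\Pi$ contains the joint laws with marginals $P_{X,Z}$ and $P_{Y,Z}$.

**Contributions:**

1. We construct an estimator that is within $O(r)$ of an i.i.d. average, for every $n$, $S$, $g$, distribution and $\varepsilon\in[0,1]$ (Theorem 2.1). This includes the unsmoothed bounds.
2. We deduce the Gaussian limit of [13], with a consistent variance estimator, whenever $\sqrt n\,r\to0$ (Theorem 2.3). The assumptions of [13] are a special case of ours.
3. We prove that the rate and the condition $\sqrt n\,r\to0$ are optimal, already for binary accuracy, and that the plug-in estimator is suboptimal (Theorem 3.1).

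### 1.1 Related work

**Weak supervision and partial identification:** The problem, its dual and the smoothing all come from [13]. Covariate-assisted bounds have also been studied through duality [7], conditional optimal transport [12] and conditional linear programs [1]. In particular, Ben-Michael [1] obtains Gaussian limits for unsmoothed bounds under margin and uniqueness conditions, and also treats entropic smoothing. Some restriction is needed, because nondifferentiable functionals admit no regular estimator [6].

**Statistical optimal transport:** Given $Z=z$, each bound is a semi-discrete transport value, and smoothing is entropic regularization. Limit laws are known for a fixed problem [4, 5], and on a fixed finite space with vanishing regularization [2]. Leung, Okada and Wong [11] give minimax rates jointly in $(n,\varepsilon)$, up to logarithms, for Euclidean costs on a cube. Our problem has a growing number of strata and an arbitrary bounded cost, and our bounds match up to constants. One of our main tools is Xu's averaging identity [18], which expresses an expected matching cost through Dirichlet weights.

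**Estimation of nonsmooth functionals:** Logarithmic gains over plug-in rules, and lower bounds by moment matching, were developed in [3, 10, 17]. See [19] for treatment effects with many strata. The closest rate is that of Jiao, Han and Weissman [9] for the $L_1$ distance. When $\varepsilon=0$ and $g$ is accuracy, $1-U$ is a total variation distance, and our rate reduces to theirs. To our knowledge, the treatment of arbitrary $g$, the dependence on $\varepsilon$ and the threshold for the Gaussian limit are new. For arbitrary $g$, each stratum carries an infinite-dimensional unknown, so coordinatewise polynomial approximation does not apply directly. We use extrapolation in the sample size instead. That idea is the generalized jackknife [16, 8], and here its order grows like $\log S$.

### 1.2 Notation

We write $P=P_{X,Z}$, $p_z=\mathbb P(Z=z)$, $q_z=P_{Y\mid Z=z}$ and $q=(q_z)_z$. A *stratum* is a value of $Z$; strata with $p_z=0$ play no role. The data $(X_i,Z_i)_{i\le n}$ are i.i.d. from $P$. We write $\|\cdot\|_2$ for the $L^2$ norm and $H$ for Shannon entropy. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $K$.

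For $t>0$, let $\omega(t)=\varepsilon\log(1+te^{1/\varepsilon})$ if $\varepsilon\in(0,1]$, and $\omega(t)=1$ if $\varepsilon=0$. Put $\omega(0)=0$ and
$$\ell=\log(eS),\qquad \eta=\min\{1,\sqrt{S/(n\ell)}\},\qquad r=\eta\,\omega(\eta).$$
The function $\omega$ is nondecreasing, $\omega(t)/t$ is nonincreasing, and $1\le\omega(1)\le2$. Since $\eta\ge n^{-1/2}$, we have $r\ge\eta^2\ge1/n$.

## 2 Estimating Fréchet bounds

We first recall the dual problem, then define the estimator, and then state its properties. The proofs are in Appendix B.

### 2.1 Dual formulation of the bounds

For $a\in\mathbb R^{K\times S}$, define
$$f(x,z,a)=\varepsilon\log\Big[\frac1K\sum_y e^{(g(x,y,z)+a_{yz})/\varepsilon}\Big]-\sum_yq_z(y)a_{yz},\qquad U_\varepsilon=U_\varepsilon(P,q)=\inf_a\mathbb E f(X,Z,a).$$
When $\varepsilon=0$, the first term is read as $\max_y[g(x,y,z)+a_{yz}]$. The duality theorem of [13, Section 2.1] states that $U_0=U$. Moreover, $|U_\varepsilon-U|\le\varepsilon\log K$.

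The smoothed lower bound $L_\varepsilon$ for $g$ equals one minus $U_\varepsilon$ for $1-g$, so we state results for $U_\varepsilon$ only. Any bounded $g$ and any $\varepsilon\ge0$ can be brought into $[0,1]$ by shifting $g$ and rescaling both.

If $q_z(y)=0$, we set $a_{yz}=-\infty$, which drops that label from both sums. On the remaining labels the objective is coercive modulo constant shifts, so a minimizer $a^*$ exists. Fix one, and put
$$f^*(x,z)=f(x,z,a^*),\qquad\sigma^2=\operatorname{Var}f^*(X,Z).$$
For $\varepsilon>0$, the function $f^*$ is unique and $\sigma^2$ is the asymptotic variance in [13]. Within a stratum, $f^*$ varies by at most $1$ and has mean in $[-\log K,1]$. Hence $|f^*|\le2+\log K$.

### 2.2 Estimating the bounds

Given the data, a label model $q$ and $\lambda>0$, generate a random number $A$ as follows.

1. Draw $N\sim\mathrm{Poisson}(\lambda)$. If $N>n$, set $A=0$ and stop. Otherwise select $N$ observations uniformly without replacement.
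2. For each selected $i$, independently draw a synthetic label $\tilde Y_i\sim q_{Z_i}$ and scores $G_{iy}=g(X_i,y,Z_i)+\varepsilon(\gamma_{iy}-\log K)$. Here the $\gamma_{iy}$ are independent Gumbel variables with mean zero and scale one.
3. Let $A$ be the maximum of $\sum_iG_{i,\tilde Y_{\pi(i)}}$ over permutations $\pi$ of the selected indices that preserve strata.

The Gumbel noise produces the smoothing, through the classical identity $\mathbb E\max_y(b_y+\gamma_y)=\log\sum_ye^{b_y}$. Let $V(\lambda)=\lambda^{-1}\mathbb E[A\mid\text{data}]$. With $d=\lceil\ell/8\rceil$ and $M=2K+3$, our estimator is
$$\hat U_\varepsilon(q)=\sum_{j=1}^dw_j\,V\Big(\frac{jn}{2d}\Big),\qquad w_j\propto(-1)^{d-j}\binom dj j^{\,d+M},\qquad\sum_jw_j=1.\tag{1}$$
If $S>n\ell$, we set $\hat U_\varepsilon(q)=0$ instead. The estimator $\hat L_\varepsilon$ is obtained by passing to $1-g$.

Each draw of $A$ requires solving assignment problems. Polynomially many draws in $n$ bring the Monte Carlo error below $1/n\le r$.

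### 2.3 Finite-sample and asymptotic properties of the estimated bounds

**Theorem 2.1.** *For all $n,S\ge1$, all $\varepsilon\in[0,1]$, and all $g$, $P$ and $q$,*
$$\Big\|\hat U_\varepsilon(q)-\frac1n\sum_{i=1}^nf^*(X_i,Z_i)\Big\|_2\le Cr.$$
*In particular, $\|\hat U_\varepsilon(q)-U_\varepsilon\|_2\le\sigma/\sqrt n+Cr$.*

In practice $q$ is replaced by an estimate $\hat q$. We measure its error in two ways:
$$\delta(q,\hat q)=\sum_zp_z\big\{d_{\rm TV}(q_z,\hat q_z)+\varepsilon|H(q_z)-H(\hat q_z)|\big\},\qquad\delta_\infty(q,\hat q)=\max_{y,\ z:\,p_z>0}\Big|\log\frac{\hat q_z(y)}{q_z(y)}\Big|,$$
with the convention $0/0=1$. In the limits below, everything except $K$ may depend on $n$.

**Assumption 2.2.** One of the following holds.

- (a) $\hat q$ is independent of the data, and $\sqrt n\,\delta(q,\hat q)=o_P(1)$.
- (b) $\hat q$ may depend on the data in any way, and $\sqrt n\,S^{1/4}\delta_\infty(q,\hat q)=o_P(1)$.

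To estimate $\sigma$, form $n_b=\max\{2,\lceil1/(\sqrt n\,r)\rceil\}$ disjoint blocks of $n'=\lfloor n/n_b\rfloor$ observations. Compute (1) with $\hat q$ on each block. Let $\hat\sigma^2$ be $n'$ times the sample variance of the results.

**Theorem 2.3.** *Suppose that Assumption 2.2 holds, $\sqrt n\,r\to0$, and $\sigma\to\sigma_\infty\ge0$. Then*
$$\sqrt n\,\big(\hat U_\varepsilon(\hat q)-U_\varepsilon\big)\Rightarrow N(0,\sigma_\infty^2)\qquad\text{and}\qquad\hat\sigma=\sigma_\infty+o_P(1).$$

This covers the setting of [13]. There $P$, $q$, $S$ and $\varepsilon>0$ are fixed, so $r=O(1/n)$. Their assumption that a finite optimizer exists forces $q_z(y)>0$. Their label-model error is $o_P(n^{-1/2})$, so (b) holds.

Three special cases show what the rate means.

- **No smoothing.** For $\varepsilon=0$, the error is $O(\sqrt{S/(n\log(eS))})$. It vanishes when $S=o(n\log n)$, even if there are more patterns than observations.
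- **Fixed smoothing.** For fixed $\varepsilon>0$, $r$ has order $\min\{1,S/(n\log(eS))\}$. Thus $\sqrt n\,r\to0$ if and only if $S=o(\sqrt n\log n)$.
- **Fixed number of patterns.** Here $\sqrt n\,r$ has the order of $\omega(n^{-1/2})$. This quantity exceeds $(1-\frac\varepsilon2\log n)_+$ by an amount in $[0,\varepsilon\log2]$, and it is at most $\varepsilon e^{1/\varepsilon}/\sqrt n$. Thus $\sqrt n\,r\to0$ if and only if $\liminf\varepsilon\log n\ge2$.

For the value $\varepsilon=0.014$ given as an example in [13], we have $r\ge\eta/2$ for every $n\le10^{30}$. At realistic sample sizes, that amount of smoothing leaves the worst-case rate essentially unchanged.

**Construction of confidence bounds:** Under Theorem 2.3 with $\sigma_\infty>0$, the Wald interval with center $\hat U_\varepsilon(\hat q)$ and standard error $\hat\sigma/\sqrt n$ has its nominal asymptotic coverage.

There is also a finite-sample interval for the unsmoothed bounds. Take $\varepsilon=0$, and let $\hat q$ be independent of the data with $\delta(q,\hat q)\le\bar\delta$. Put $t=C\eta/\sqrt\alpha+\bar\delta$. By Theorem 2.1, Proposition 4.1 and Markov's inequality, $[\hat L_0(\hat q)-t,\ \hat U_0(\hat q)+t]$ contains $[L,U]$ with probability at least $1-\alpha$.

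## 3 Evaluation of model performance in weak supervision

### 3.1 Risk and accuracy

Section 2 applies to any bounded loss of a fixed predictor, including losses of real-valued scores. The simplest metric is already as hard as any other.

**Theorem 3.1.** *Let $g(x,y,z)=\mathbf 1[h(x)=y]$, where the range of $h$ contains two labels, called $0$ and $1$. Let every $q_z$ be known and uniform on $\{0,1\}$.*

1. *For all $n,S\ge1$, all $\varepsilon\in[0,1]$ and every estimator $T$,*
$$\sup_P\ \mathbb P\big(|T-U_\varepsilon|\ge c\,(n^{-1/2}+r)\big)\ge\tfrac14.$$
2. *Let $S$ and $\varepsilon\in(0,1]$ depend on $n$, with $\sqrt n\,r\not\to0$. For any estimators $T_n$, there are a subsequence and laws $P_n$ along which $\sigma\to\sigma_\infty$ but $\sqrt n(T_n-U_\varepsilon)\not\Rightarrow N(0,\sigma_\infty^2)$.*
3. *If $S\le n$, there is a $P$ under which the plug-in estimator $\inf_a\frac1n\sum_if(X_i,Z_i,a)$ of [13] has absolute bias at least $c\sqrt{S/n}\;\omega(\sqrt{S/n})$.*

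The proof is in Appendix C. Parts 1 and 2 show that the rate in Theorem 2.1 and the condition on $r$ in Theorem 2.3 are sharp. By part 3, the plug-in bias can exceed $r$ by a factor of order $\sqrt{\log S}$ when $\varepsilon=0$, and of order $\log S$ when $\varepsilon>0$ is fixed. Exchanging the two predicted labels gives the same statements for $L_\varepsilon$.

### 3.2 Precision, recall, and $F_1$ score

As in [13], take $g(x,y,z)=\mathbf 1[h(x)=1,\,y=1]$. The upper bounds on the three metrics have the form $U_\varepsilon/\beta$, where $\beta$ is $\mathbb P(h(X)=1)$, $\mathbb P(Y=1)$ or their average. Let $\hat\beta$ be the corresponding sample mean of $\mathbf 1[h(X_i)=1]$, $q_{Z_i}(1)$ or their average.

**Corollary 3.2.** *If $\beta\ge\kappa>0$, then*
$$\Big\|\frac{\hat U_\varepsilon(q)}{\max\{\hat\beta,\kappa\}}-\frac{U_\varepsilon}\beta\Big\|_2\le C\kappa^{-2}(n^{-1/2}+r).$$

## 4 Discussion

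### 4.1 Extensions

**Label model misspecification:** The misspecification bound in [13] has a constant that depends on the size of the dual optimizers. The following version, proved in Appendix D, removes that dependence.

**Proposition 4.1.** *For any two label models $q$ and $q'$,*
$$|U_\varepsilon(P,q)-U_\varepsilon(P,q')|\le\delta(q,q').$$
*Moreover, for every data set with all $p_{Z_i}>0$,*
$$|\hat U_\varepsilon(q)-\hat U_\varepsilon(q')|\le CS^{1/4}\delta_\infty(q,q').$$

Thus a label model fitted on separate data adds at most $\delta(q,\hat q)$ to the error bound in Theorem 2.1, whether or not it is well specified.

### 4.2 Limitations

The rates are sharp in $n$, $S$ and $\varepsilon$. Our upper-bound constants grow rapidly with $K$, and we do not determine the optimal dependence on $K$. The Gaussian limit needs a negligible label-model error, as it does in [13]. The tuning of (1) was chosen for the proof, and we have not evaluated it empirically.

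## A Connection to optimal assignment

Let $G,G_1,G_2,\dots$ be i.i.d. integrable vectors in $\mathbb R^K$. For $s\in[0,\infty)^K$, write $|s|=\sum_ys_y$ and $s(B)=\sum_{y\in B}s_y$, and define
$$\Phi(s)=\inf_{a\in\mathbb R^K}\big\{|s|\,\mathbb E\max_y(G_y+a_y)-s\cdot a\big\}.$$
For a vector $k$ of nonnegative integers, let $A_k$ be the maximum of $\sum_{i\le|k|}G_{i,y_i}$ over labelings that use each label $y$ exactly $k_y$ times.

The next lemma is the averaging identity of Xu [18, Section 2.1], written with repeated targets. We do not claim it as new. We include a proof of the form we need, along the same lines. The balance condition in the proof is a form of Postnikov's dragon marriage condition [14].

**Lemma A.1.** *Let $\Gamma_y\sim\mathrm{Gamma}(k_y,1)$ be independent, with $\Gamma_y=0$ if $k_y=0$. Then $\mathbb EA_k=\mathbb E\Phi(\Gamma)$.*

*Proof.* Discard the labels with $k_y=0$. The claim is trivial if at most one label remains. Replacing $G$ by $G'$ changes each side by at most $|k|\,\mathbb E\|G-G'\|_\infty$, so we may assume that $G$ has a density.

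Put $m=|k|-1$ and $I_i(a)=\arg\max_y(G_{iy}+a_y)$. Call $a$ *$k$-balanced* if
$$\#\{i\le m:I_i(a)\subset B\}\le k(B)-1\quad\text{for every nonempty set }B\text{ of labels}.$$

A balanced vector exists. To find one, minimize $\sum_{i\le m}\max_y(G_{iy}+a_y)-\sum_y(k_y-1/K)a_y$, which is coercive modulo constants. At a minimizer, the derivative in direction $-\mathbf 1_B$ is nonnegative. So the count above is an integer no larger than $k(B)-|B|/K$.

It is unique modulo constants. If $a$ is balanced, Hall's theorem gives, for each $y$, a labeling $y_i\in I_i(a)$ with counts $k-e_y$. Such a labeling is optimal, so $A_{k-e_y}-a_y$ does not depend on $y$. Write $a^k$ for the balanced vector.

Almost surely, for every $a$, the bipartite graph $\{(i,y):i\le m,\ y\in I_i(a)\}$ is a forest, because a cycle would force a nontrivial linear relation among the $G_{iy}$. It therefore has at most $m+K-1$ edges. So at least $m-K+1=\sum_y(k_y-1)$ of the sets $I_i(a)$ are singletons. By balance, exactly $k_y-1$ indices $i\le m$ have $I_i(a^k)=\{y\}$.

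Let $W_y=\mathbb P(I_{m+1}(a^k)=\{y\}\mid G_1,\dots,G_m)$. Fix labels $y_1,\dots,y_t$ with count vector $j$. If $I_{m+i}(a)=\{y_i\}$ for all $i\le t$, then $a$ is $k$-balanced if and only if it is $(k+j)$-balanced. Hence this event occurs for $a^k$ if and only if it occurs for $a^{k+j}$. Computing the second probability by exchangeability gives
$$\mathbb E\prod_yW_y^{j_y}=\frac{m!}{(m+t)!}\prod_y\frac{(k_y+j_y-1)!}{(k_y-1)!}.$$
These are the moments of $\mathrm{Dirichlet}(k)$, so $W$ has that law.

Finally, $A_k=\max_y(G_{m+1,y}+A_{k-e_y})$. The almost surely unique optimal labeling thus gives point $m+1$ the label in $I_{m+1}(a^k)$. The conditional mean of its score is $\mathbb E\max_y(G_y+a_y)-W\cdot a$, evaluated at $a=a^k$. This equals $\Phi(W)$, since the gradient of this convex function vanishes there. By exchangeability, $\mathbb EA_k=|k|\,\mathbb E\Phi(W)$. The claim follows because $\Phi$ is homogeneous, and $\Gamma/|\Gamma|\sim\mathrm{Dirichlet}(k)$ is independent of $|\Gamma|$. ∎

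## B Proofs for the estimation results

We first remove the truncation at $N=n$. Extend the data to an infinite i.i.d. sequence, permute its first $n$ terms uniformly at random, and select the first $N$ terms. Steps 2 and 3 of Section 2.2 then give a value $A'$, and we may take $A=A'\mathbf 1[N\le n]$. Define
$$R=\sum_{i\text{ selected}}\Big[\max_y(G_{iy}+a^*_{yZ_i})-a^*_{\tilde Y_iZ_i}\Big]-A',\qquad\mu(\lambda)=\frac{\mathbb ER}\lambda.$$
The selected points form a Poisson process with intensity $\lambda P$. Hence $R=\sum_zR_z$ is a sum of independent nonnegative contributions from the strata.

Lemmas B.1 and B.2 below give the two facts we need:
$$\|R_z\|_2\le C\omega(t)\big(\sqrt{\lambda p_z}+1/t\big)\qquad(0<t\le1),\tag{2}$$
and $\mu$ extends holomorphically to $\operatorname{Re}\lambda>0$, with
$$|\mu(\lambda)|\le\big(|\lambda|/\operatorname{Re}\lambda\big)^{2K}\mu(\operatorname{Re}\lambda).\tag{3}$$

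**Proof of Theorem 2.1.** If $S>n\ell$, then $r\ge1$, and the claim holds because $f^*$ is bounded. So assume $S\le n\ell$. Then $S=\eta^2n\ell$, and $\ell\le2\sqrt S$ gives $S\le4n^2$. Write $\bar f=\frac1n\sum_if^*(X_i,Z_i)$.

*Step 1: the weights.* We have $w_j=\tilde w_j/\sum_i\tilde w_i$, where
$$\tilde w_j=\frac{(-1)^{d-j}j^{d+M}}{j!\,(d-j)!}.$$
The sum $\sum_j\tilde w_j$ is the Stirling number of the second kind with indices $(d+M,d)$. It equals the complete homogeneous symmetric polynomial of degree $M$ evaluated at $1,\dots,d$. Therefore
$$\sum_j\tilde w_j\ge\frac{(1+\dots+d)^M}{M!}\ge c\,d^{2M}.\tag{4}$$
Also, $\sum_j|\tilde w_j|\le2^dd^{d+M}/d!\le(2e)^dd^M$. Since $\log(2e)<2$, it follows that
$$\sum_j|w_j|\le CS^{1/4}.\tag{5}$$

*Step 2: the fluctuations.* Apply (2) with $t=\eta$, and use $\sum_z\sqrt{p_z}\le\sqrt S$ and independence. For every $\lambda>0$,
$$\frac{\|R\|_2}\lambda\le Cr\Big(1+\frac{n\ell}\lambda\Big),\qquad\frac{\|R-\mathbb ER\|_2}\lambda\le\frac{Cr}{\sqrt S}\Big(1+\frac{n\ell}\lambda\Big).\tag{6}$$
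Given $(X_i,Z_i)$, each bracket in the definition of $R$ has mean $f^*(X_i,Z_i)$. Since $\mathbb E[N\mathbf 1[N\le n]]=\lambda\,\mathbb P(N<n)$,
$$V(\lambda)-\bar f=-\mathbb P(N\ge n)\bar f-\frac{\mathbb E[R\mid\text{data}]}\lambda+\frac{\mathbb E[R\,\mathbf 1[N>n]\mid\text{data}]}\lambda.$$
Take $\lambda=\lambda_j:=jn/(2d)$. Then $n\ell/\lambda\le C\ell^2$, and a Chernoff bound gives $\mathbb P(N\ge n)\le e^{-n/6}$. The conditional Jensen and Cauchy–Schwarz inequalities now yield
$$\|V(\lambda_j)-\bar f+\mu(\lambda_j)\|_2\le Ce^{-n/6}+Cr\ell^2\big(S^{-1/2}+e^{-n/12}\big)\le Cr\ell^2S^{-1/2}.$$
The last step uses $r\ge1/n$ and $S\le4n^2$. By (5),
$$\Big\|\hat U_\varepsilon(q)-\bar f+\sum_jw_j\mu(\lambda_j)\Big\|_2\le Cr\ell^2S^{-1/4}\le Cr.$$

*Step 3: the bias.* It remains to show that $|\sum_jw_j\mu(\lambda_j)|\le Cr$. Let $\zeta_0=1/(2d^2)$, and consider on $\operatorname{Re}\zeta\ge\zeta_0$ the meromorphic function
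$$Q(\zeta)=\frac{\mu\big(n/(2d\zeta)\big)}{\zeta^{M+1}\prod_{j=1}^d(1-j\zeta)}.$$
Its only possible poles are the points $1/j$, with residues $-\tilde w_j\mu(\lambda_j)$.

For $\lambda=n/(2d\zeta)$, we have
$$\frac{|\lambda|}{\operatorname{Re}\lambda}\le\frac{|\zeta|}{\zeta_0},\qquad\frac{n\ell}{\operatorname{Re}\lambda}=\frac{2d\ell|\zeta|^2}{\operatorname{Re}\zeta}\le8\Big(\frac{|\zeta|}{\zeta_0}\Big)^2.$$
By (3) and (6), $|\mu(\lambda)|\le Cr(|\zeta|/\zeta_0)^{2K+2}$, and $2K+2=M-1$. So the integrals of $Q$ over large arcs tend to zero. On the line $\operatorname{Re}\zeta=\zeta_0$, we have $\prod_j|1-j\zeta|\ge1-\zeta_0\sum_jj\ge\frac12$. The residue theorem gives
$$\Big|\sum_j\tilde w_j\mu(\lambda_j)\Big|\le Cr\,\zeta_0^{1-M}\int_{\mathbb R}\frac{dt}{\zeta_0^2+t^2}\le Cr\,d^{2M}.$$
Dividing by (4) finishes the proof. ∎

**Proof of Theorem 2.3.** Write $f_{q'}$ for the function $f^*$ associated with $(P,q')$. We first show that, for every fixed $q'$,
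$$\operatorname{Var}_P(f_q-f_{q'})\le C\sqrt n\,(r+\delta),\qquad\delta=\delta(q,q').\tag{7}$$
Let $C_0=4(2+\log K)$ and $\phi=[f_q-f_{q'}-\mathbb E_P(f_q-f_{q'})]/C_0$, so that $|\phi|\le1$. Define $dP'=(1+\phi/\sqrt n)\,dP$. The likelihood ratio of $n$ observations has second moment at most $e$.

By Theorem 2.1 under $P$ and Cauchy–Schwarz, $\mathbb E_{P'}\hat U_\varepsilon(q)$ is within $Cr$ of $\mathbb E_{P'}f_q$. By Theorem 2.1 under $P'$, it is within $Cr$ of $U_\varepsilon(P',q)$. Since $P'\le2P$, Proposition 4.1 gives
$$\mathbb E_{P'}f_q\le U_\varepsilon(P',q')+2\delta+Cr\le\mathbb E_{P'}f_{q'}+2\delta+Cr.$$
The same proposition under $P$ gives
$$\mathbb E_{P'}(f_q-f_{q'})\ge-\delta+\frac{\operatorname{Var}_P(f_q-f_{q'})}{C_0\sqrt n}.$$
These two inequalities prove (7).

Now consider the full sample or one block, of size $m\in\{n,n'\}$. Let $E$ be $\sqrt m$ times the difference between the estimator computed on it with $\hat q$ and its average of $f_q$. The rate $r_m$ at sample size $m$ satisfies $r_m\le(n/m)r$. Hence
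$$\sqrt m\,r_m\le\sqrt{2n_b}\,\sqrt n\,r\to0.$$
Under (a), condition on $\hat q$. Theorem 2.1, Proposition 4.1 and (7) give
$$\mathbb E[E^2\mid\hat q]\le C\big\{m r_m^2+n\delta^2+\sqrt n(r+\delta)\big\}=o_P(1).$$
Under (b), Proposition 4.1 shows that $E$ is within $C\sqrt nS^{1/4}\delta_\infty=o_P(1)$ of a variable with $L^2$ norm at most $C\sqrt m\,r_m$. In both cases the bounds are the same for all blocks.

Taking $m=n$ gives $\hat U_\varepsilon(\hat q)=\bar f+o_P(n^{-1/2})$. The Lindeberg theorem for bounded variables then gives the Gaussian limit.

Taking $m=n'$ shows that the mean of $E^2$ across blocks is $o_P(1)$. So $\hat\sigma$ is within $o_P(1)$ of the sample standard deviation of the variables $\sqrt{n'}(\text{block average of }f_q-U_\varepsilon)$. These are i.i.d., with variance $\sigma^2$ and bounded fourth moment, and their number $n_b$ tends to infinity. Thus $\hat\sigma=\sigma+o_P(1)$. ∎

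**Proof of Corollary 3.2.** The absolute error is at most $|\hat U_\varepsilon(q)-U_\varepsilon|/\kappa+|U_\varepsilon|\,|\hat\beta-\beta|/\kappa^2$. Apply Theorem 2.1 and $\|\hat\beta-\beta\|_2\le n^{-1/2}$. ∎

### B.1 Auxiliary lemmas

In both proofs we fix a stratum $z$, keep only the labels with $q_z(y)>0$, and write $a=a^*_{\cdot z}$. Let $k$ be the vector of synthetic label counts in the stratum. Within the stratum, the synthetic labels are independent of the score vectors.

**Lemma B.1.** *Inequality (2) holds for all $\lambda>0$ and $0<t\le1$.*

*Proof. Reduction to two groups of labels.* By linear programming duality,
$$R_z=\sup_b\Big\{k\cdot b-\sum_im_i(b)\Big\},\qquad m_i(b)=\max_y(G_{iy}+a_y+b_y)-\max_y(G_{iy}+a_y).$$
We may assume $\min_yb_y=0$. Then $b=\sum_js_j\mathbf 1_{B_j}$, with $s_j>0$ and strictly nested, nonempty, proper sets $B_j$. Put
$$\Delta_i^B=\max_{y\notin B}(G_{iy}+a_y)-\max_{y\in B}(G_{iy}+a_y).$$
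We claim that
$$m_i(b)\ge\sum_j\big(s_j-(\Delta_i^{B_j})_+\big)_+=\sum_j\int_0^{s_j}\mathbf 1[\Delta_i^{B_j}\le s]\,ds.$$
If all terms vanish, this follows from $b\ge0$. Otherwise let $B$ be the smallest set with a positive term. Using the best label in $B$ gives $m_i(b)\ge\sum_{j:B_j\supset B}s_j-(\Delta_i^B)_+$, which implies the claim. Consequently,
$$R_z\le\sum_B\int_0^\infty(\xi_B(s))_+\,ds,\qquad\xi_B(s)=\sum_i\big(\mathbf 1[\tilde Y_i\in B]-\mathbf 1[\Delta_i^B\le s]\big),\tag{8}$$
where the first sum is over nonempty proper sets $B$.

*A Poisson bound.* Fix $B$, and put $\lambda_z=\lambda p_z$, $\beta=q_z(B)\in(0,1)$ and $F(s)=\mathbb P(\Delta_i^B\le s)$. Optimality of $a$ in direction $\mathbf 1_B$ gives $F(s)\ge F(0)\ge\beta$ for $s\ge0$. The variable $\xi_B(s)$ is a difference of independent Poisson variables with means
$$\alpha_+=\lambda_z\beta(1-F)\ \le\ \alpha_-=\lambda_z(1-\beta)F.$$
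Let $\xi'$ be a difference of two independent Poisson variables with common mean $\sqrt{\alpha_+\alpha_-}$. For $j\ge1$, comparing the two series gives
$$\mathbb P(\xi_B(s)=j)=e^{-(\sqrt{\alpha_-}-\sqrt{\alpha_+})^2}(\alpha_+/\alpha_-)^{j/2}\,\mathbb P(\xi'=j).$$
Since $\mathbb E(\xi')_+^2=\sqrt{\alpha_+\alpha_-}$, we get $\mathbb E(\xi_B(s))_+^2\le\alpha_+e^{-(\sqrt{\alpha_-}-\sqrt{\alpha_+})^2}$. Write $F(s)=\sin^2\varphi(s)$ and $\beta=\sin^2\varphi_0$, with angles in $[0,\pi/2]$. Then
$$\|(\xi_B(s))_+\|_2\le\sqrt{\lambda_zF(1-F)}\;e^{-\lambda_z\sin^2(\varphi(s)-\varphi_0)/2}.\tag{9}$$

*Integration.* If $\varepsilon=0$, then $\Delta_i^B$ lies in a fixed interval of length $2$. The integral of (9) is then at most $\sqrt{\lambda_z}$.

If $\varepsilon>0$, then $\Delta_i^B$ has the law of $u(X)$ plus $\varepsilon$ times an independent standard logistic variable. Here $u$ is a difference of two log-sum-exp functions, and $|u-s_0|\le1$ for a constant $s_0$. So $F(s)=\mathbb E\chi$ and $\varepsilon F'(s)=\mathbb E[\chi(1-\chi)]$, where $\chi=(1+e^{(u(X)-s)/\varepsilon})^{-1}$.

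The number $(1+e^{(1-|s-s_0|)/\varepsilon})^{-1}$ is a lower bound for $\chi$ when $s\ge s_0$, and for $1-\chi$ when $s\le s_0$. In either case,
$$F(1-F)\le\varepsilon\big(1+e^{(1-|s-s_0|)/\varepsilon}\big)F'.$$
For $|s-s_0|>\omega(t)$, the factor multiplying $F'$ is at most
$$\varepsilon+\frac{\varepsilon e^{1/\varepsilon}}{1+te^{1/\varepsilon}}\le\frac{2\omega(t)}t,$$
because $\varepsilon\le1\le\omega(t)/t$ and $x/(1+x)\le\log(1+x)$. Since $F'=2\sqrt{F(1-F)}\,\varphi'$, on this region we have $\sqrt{F(1-F)}\le4\varphi'\omega(t)/t$. The region therefore contributes at most
$$\frac{4\omega(t)}t\sqrt{\lambda_z}\int_0^{\pi/2}e^{-\lambda_z\sin^2x/2}\,dx\le\frac{8\omega(t)}t$$
to the integral of (9). The region $|s-s_0|\le\omega(t)$ contributes at most $\omega(t)\sqrt{\lambda_z}$. Minkowski's inequality in (8) gives (2). ∎

**Lemma B.2.** *The function $\mu$ extends holomorphically to $\operatorname{Re}\lambda>0$ and satisfies (3).*

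*Proof.* Let $\Phi$ be the function of Appendix A for the score distribution in stratum $z$, and put
$$\Psi_z(s)=|s|\,\mathbb E\max_y(G_y+a_y)-s\cdot a-\Phi(s).$$
This function is nonnegative, is homogeneous of degree one, and does not depend on $\lambda$. Given $k$, the score vectors are i.i.d. Lemma A.1 and $\mathbb E[\Gamma\mid k]=k$ therefore give
$$\mathbb ER_z/\lambda=\mathbb E\Psi_z(\Gamma/\lambda).$$

The coordinates $\Gamma_y/\lambda$ are independent. With $x=p_zq_z(y)$, we have $k_y\sim\mathrm{Poisson}(\lambda x)$. So $\Gamma_y/\lambda$ has an atom of mass $e^{-\lambda x}$ at zero, and on $(0,\infty)$ it has density
$$\lambda^2xe^{-\lambda(x+s)}\sum_{j\ge0}\frac{(\lambda^2xs)^j}{j!\,(j+1)!}=\lambda^2x\,\frac2\pi\int_{-1}^1e^{-\lambda(x+s-2t\sqrt{xs})}\sqrt{1-t^2}\,dt.$$
This is the transition law of Feller's diffusion. The equality follows by expanding the exponential and using the moments of the semicircle law.

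Note that $x+s-2t\sqrt{xs}\ge0$. Multiply these laws over $y$, integrate $\Psi_z\ge0$, and sum over $z$. This gives
$$\mu(\lambda)=\sum_{j=0}^K\lambda^{2j}\int_{[0,\infty)}e^{-\lambda t}\,\nu_j(dt),$$
for positive measures $\nu_j$ that do not depend on $\lambda$. Each integral is finite for all $\lambda>0$, by Lemma B.1. It is therefore holomorphic on the right half-plane, with modulus at most its value at $\operatorname{Re}\lambda$. This proves (3). ∎

## C Proofs for the lower bounds

We use laws supported on two feature values, at which $h=0$ and $h=1$. A stratum has *imbalance* $\theta\in[-1,1]$ if $\mathbb P(h(X)=1\mid Z=z)=(1+\theta)/2$. Let $\tau(\theta)$ be its optimal dual value, and put $D(\theta)=\tau(0)-\tau(\theta)$. Then
$$U_\varepsilon=\tau(0)-\sum_zp_zD(\theta_z).$$
For $v>0$ and $u\in\mathbb R$, a stratum whose two cells have masses $(v\pm u)^2/2$ has total mass $u^2+v^2$. Its imbalance is $\theta(u)=2uv/(u^2+v^2)$. Put $J(u)=(u^2+v^2)D(\theta(u))$.

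Lemma C.1 below shows that $D$ is even, that
$$D'(\theta)\asymp\omega(\theta),\qquad D(\theta)\asymp\theta\,\omega(\theta)\qquad(0<\theta\le1),\tag{10}$$
and that there is a positive measure $\nu$ with
$$J(u)=\int_0^\infty(1-\cos u\xi)\,\nu(d\xi).\tag{11}$$

**Proof of Theorem 3.1, part 1.** First take a single stratum with imbalance $\frac12$ or $\frac12+\frac1{4\sqrt n}$. The Kullback–Leibler divergence between the samples is at most $1/12$. By (10), the values of $U_\varepsilon$ differ by at least $c/\sqrt n$. Pinsker's inequality and the two-point method give the bound with $n^{-1/2}$ in place of $n^{-1/2}+r$.

It remains to prove the bound with $r$. If $S>n\ell$, use only $S'$ strata, where $S'$ is the largest integer with $S'\le n\log(eS')$. Then $S'\ge n$, and its value of $\eta$ is at least $1/\sqrt2$. So $r$ changes by at most a constant factor, and we may assume $S\le n\ell$. We may also assume that $S$ exceeds a large constant, since otherwise $r\le Cn^{-1/2}$.

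*Step 1: scales.* For a large absolute constant $\Lambda$, put
$$\eta'=\max\{\eta,e^{-1/\varepsilon}\},\qquad\Omega=8\sqrt\ell,\qquad u_0=\frac1{2\Lambda\Omega},\qquad v=\frac{u_0}{\eta'},\qquad J_0=u_0v\,\omega(\eta'),$$
where $e^{-1/0}=0$. We have $\omega(\eta')\ge\varepsilon\log2$, and $\omega(t\eta')\le\omega(\eta')+\varepsilon\log t$ for $t\ge1$. Also $|\theta(u)|\le2\eta'|u|/u_0$ and $\theta(u_0)\ge\eta'$. By (10), with constants independent of $\Lambda$,
$$\omega(|\theta(u)|)\le C\omega(\eta')\log\Big(e+\frac{|u|}{u_0}\Big),\qquad J(u)\le CJ_0\frac{|u|}{u_0}\log\Big(e+\frac{|u|}{u_0}\Big),\qquad J(u_0)\asymp J_0.\tag{12}$$
For $\xi\le2\Omega=1/(\Lambda u_0)$, we have $1-\cos u_0\xi\le2\Lambda^{-2}(1-\cos\Lambda u_0\xi)$. These frequencies thus contribute at most $2\Lambda^{-2}J(\Lambda u_0)$ to $J(u_0)$ in (11). By (12), we can fix $\Lambda$ so that this is at most $J(u_0)/2$. Then
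$$\nu((2\Omega,\infty))\ge J(u_0)/4\ge cJ_0.\tag{13}$$

*Step 2: two priors.* Fix a real, even Schwartz function $\psi$ whose Fourier transform $\hat\psi(\xi)=\int\psi(u)e^{-iu\xi}du$ takes values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$. Let $\psi_\Omega(u)=\Omega\psi(\Omega u)$ and $m_\psi=\int\psi^+=1+\int\psi^-$. With $\delta_0$ the point mass at zero, define two probability laws for $u$:
$$\pi_0=\frac{\delta_0+\psi_\Omega^-(u)\,du}{m_\psi},\qquad\pi_1=\frac{\psi_\Omega^+(u)\,du}{m_\psi}.$$
Under each, $u/u_0$ has a fixed law with all moments finite. Their second moments agree, since $\hat\psi''(0)=0$. By (12), $\mathbb E_{\pi_i}J^2\le CJ_0^2$. By (11) and (13),
$$m_\psi(\mathbb E_{\pi_1}J-\mathbb E_{\pi_0}J)=\int J\psi_\Omega=\int_0^\infty\big(1-\hat\psi(\xi/\Omega)\big)\,\nu(d\xi)\ge cJ_0.\tag{14}$$

*Step 3: indistinguishability.* Let $\mathsf p_j(u)$, $j\in\mathbb N_0^2$, be the joint probability mass function of independent Poisson variables with means $(v\pm u)^2/2$. Each $\mathsf p_j$ is a polynomial times $e^{-u^2}$. Summing the exponential series gives, for real $u$,
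$$\sum_j|\mathsf p_j(u\pm i\sqrt\ell)|=e^{2\ell}.$$
Let $\kappa$ be the function with Fourier transform $(1-\hat\psi(\xi/\Omega))/(2\cosh(\sqrt\ell\,\xi))$. By Fourier inversion,
$$\mathsf p_j(0)-\int\mathsf p_j\psi_\Omega=\int\big[\mathsf p_j(u+i\sqrt\ell)+\mathsf p_j(u-i\sqrt\ell)\big]\kappa(u)\,du.$$
The function $\chi(\xi)=\hat\kappa(\Omega\xi)=(1-\hat\psi(\xi))/(2\cosh8\ell\xi)$ vanishes on $[-1,1]$. Rescaling, Cauchy–Schwarz and Plancherel's identity give
$$\|\kappa\|_{L^1}\le C(\|\chi\|_{L^2}+\|\chi'\|_{L^2})\le Ce^{-4\ell}.$$
Hence the Poisson mixtures under $\pi_0$ and $\pi_1$ are within $Ce^{-2\ell}\le C/S^2$ in total variation.

*Step 4: testing.* Under hypothesis $i\in\{0,1\}$, draw $u_1,\dots,u_{S-1}$ independently from $\pi_i$, and give the cells of stratum $z$ masses $(v\pm u_z)^2/2$. Give the last stratum mass $100n$ and imbalance zero. Normalizing by the total mass $W$ defines a random law $P$, for which
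$$U_\varepsilon=\tau(0)-\frac1W\sum_{z<S}J(u_z).$$
We have $Su_0^2\le Sv^2\le Cn$. So $W\ge100n$, its mean is at most $Cn$ and is the same under both hypotheses, and its standard deviation is at most $Cn/\sqrt S$.

Put $\Delta=SJ_0/n$. Under hypothesis $i$, the value $U_\varepsilon$ is within $C\Delta/\sqrt S$ in $L^2$ of the center
$$\tau(0)-(S-1)\,\mathbb E_{\pi_i}J/\mathbb EW.$$
By (14), the two centers differ by at least $c\Delta$. Moreover,
$$\Delta\asymp\eta^2\,\omega(\eta')/\eta'\ge r\log2.$$
This is clear if $\eta'=\eta$. Otherwise $\omega(\eta')/\eta'=\varepsilon e^{1/\varepsilon}\log2\ge(\log 2)\,\omega(\eta)/\eta$.

Now observe independent Poisson counts whose means are the unnormalized cell masses. By Step 3, the two error probabilities of any test sum to at least $1-C/S$. With probability at least $0.98$, there are at least $n$ points. Given this event and $P$, a random selection of $n$ of them is an i.i.d. sample from $P$. Apply $T$ to it and choose the nearer center.

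By Chebyshev's inequality, this test errs under hypothesis $i$ with probability at most
$$0.02+C/S+\mathbb P_i(|T-U_\varepsilon|\ge cr),$$
where $\mathbb P_i$ averages the $n$-sample law over the prior. For large $S$, therefore,
$$\max_i\ \mathbb P_i(|T-U_\varepsilon|\ge cr)\ge0.4.\tag{15}$$
This proves part 1. ∎

**Proof of Theorem 3.1, part 2.** Pass to a subsequence on which $\sqrt n\,r$ is bounded away from zero, and on which $S$ is either bounded or tends to infinity. Since $\sigma$ is bounded, a further subsequence always makes it converge.

Suppose $S$ is bounded. Then $\omega(n^{-1/2})$ is bounded away from zero. Use one stratum. At imbalance zero, $\sigma=0$ by symmetry, so we are done unless $\sqrt n(T_n-\tau(0))=o_P(1)$ there. In that case the same holds at imbalance $n^{-1/2}$, because the likelihood ratio has second moment at most $e$. Under this second law,
$$\sqrt n(T_n-U_\varepsilon)=\sqrt n\,D(n^{-1/2})+o_P(1).$$
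By (10), the first term is positive and bounded away from zero. No centered Gaussian limit is possible.

Suppose $S\to\infty$. Make the reduction to $S\le n\ell$ and use the priors above. By the envelope theorem,
$$f^*(x,z)=\tau(\theta_z)+\tau'(\theta_z)\,(2h(x)-1-\theta_z),$$
so $|f^*-\tau(0)|\le C\omega(|\theta_z|)$. By (12), under either prior,
$$\mathbb E\sigma^2\le\frac{CSv^2}n\,\omega(\eta')^2\le C\eta^2\frac{\omega(\eta')^2}{\eta'^2}\le C\omega(\eta)^2=C\,\frac\ell S\,nr^2.$$
Markov's inequality and (15) now give laws $P_n$ with $\sigma=o(\sqrt n\,r)$ and $\mathbb P(|T_n-U_\varepsilon|\ge cr)\ge\frac14$. If $\sigma_\infty=0$, this rules out convergence of $\sqrt n(T_n-U_\varepsilon)$ to zero. If $\sigma_\infty>0$, then $\sqrt n\,r\to\infty$, which rules out tightness. ∎

**Proof of Theorem 3.1, part 3.** Take $p_z=1/S$ and $\theta_z=0$ for all $z$. The plug-in estimator equals $U_\varepsilon-\sum_z(N_z/n)D(\hat\theta_z)$, where $N_z$ is the stratum count and $\hat\theta_z$ is the empirical imbalance.

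By the Paley–Zygmund inequality, $\mathbb P(N_z\ge n/(2S))\ge1/8$. For the same reason, given $N_z=m\ge1$, we have $|\hat\theta_z|\ge1/(2\sqrt m)$ with probability at least $3/16$. By (10),
$$\mathbb E[N_zD(\hat\theta_z)\mid N_z=m]\ge c\sqrt m\,\omega(m^{-1/2}),$$
and the right side is nondecreasing in $m$. Summing over $z$ proves the claim. ∎

### C.1 Auxiliary lemma

**Lemma C.1.** *The function $D$ is even, and (10) and (11) hold.*

*Proof.* Evenness follows by exchanging the two labels. For $\varepsilon=0$, we have $D(\theta)=|\theta|/2$ and
$$J(u)=v|u|=\frac{2v}\pi\int_0^\infty\frac{1-\cos u\xi}{\xi^2}\,d\xi.$$

For $\varepsilon>0$, put $\alpha=1/\varepsilon$ and take the two dual variables to be $\pm\varepsilon t/2$. Then
$$\tau(\theta)=\tfrac12-\varepsilon\log K+\varepsilon\min_t\Big\{\tfrac{1+\theta}2\log\big(2\cosh\tfrac{t+\alpha}2\big)+\tfrac{1-\theta}2\log\big(2\cosh\tfrac{t-\alpha}2\big)\Big\}.$$
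The minimizer solves $\sinh t=-\theta\sinh\alpha$. Differentiating twice gives $D(0)=D'(0)=0$ and
$$D''(\theta)=\frac{\varepsilon\sinh^2\alpha}{2\rho(\rho+\cosh\alpha)},\qquad\rho=\sqrt{1+\theta^2\sinh^2\alpha}\le\cosh\alpha.$$
Since $\alpha\ge1$, this yields $D''(\theta)\asymp\varepsilon e^\alpha/(1+|\theta|e^\alpha)=\omega'(|\theta|)$. Integrating, and using the concavity of $\omega$, gives (10).

For (11), start from
$$\frac1{\rho(\rho+\cosh\alpha)}=\frac2\pi\int_0^\infty\frac{\cosh\alpha\,dt}{(t^2+\cosh^2\alpha)(t^2+\rho^2)}.$$
This shows that $D''$ is a positive mixture of the functions $1/(\theta^2+b^2)$, $b>0$. Hence $D(\theta)=\theta^2\int_0^1(1-t)D''(t\theta)\,dt$ is a positive mixture of the functions $\theta^2/(\theta^2+b^2)$.

Let $s\in(0,1)$ solve $s+1/s=2+4/b^2$. Partial fractions give
$$(u^2+v^2)\frac{\theta(u)^2}{\theta(u)^2+b^2}=\frac{4v^2}{b^2(1+s)}\Big[\frac{s\,u^2}{u^2+sv^2}+\frac{u^2}{u^2+v^2/s}\Big].$$
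Finally, $u^2/(u^2+w^2)=\int_0^\infty(1-\cos u\xi)\,we^{-w\xi}\,d\xi$ for $w>0$. Tonelli's theorem gives (11). ∎

## D Proof of extra results

**Proof of Proposition 4.1.** In each stratum, a maximal coupling gives a Markov kernel that sends $q_z$ to $q'_z$ and keeps label $y$ with probability $\min\{1,q'_z(y)/q_z(y)\}$. Under $q_z$, it changes the label with probability $d_{\rm TV}(q_z,q'_z)$. Given any label in the support of $q_z$, it changes that label with probability at most $\delta_\infty(q,q')$.

For the first claim, we use the primal formula
$$U_\varepsilon(P,q)=\sup_{\pi\in\Pi}\big\{\mathbb E_\pi g-\varepsilon I_\pi(X;Y\mid Z)\big\}+\varepsilon\sum_zp_zH(q_z)-\varepsilon\log K,$$
where $I_\pi$ is conditional mutual information. For $\varepsilon=0$, this is the duality $U_0=U$. For $\varepsilon>0$, Gibbs' inequality bounds the right side by every dual value. Equality holds for $\pi(y\mid x,z)\propto e^{(g(x,y,z)+a^*_{yz})/\varepsilon}$, which lies in $\Pi$ by the first-order condition.

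Passing $Y$ through the kernel turns a coupling for $q$ into one for $q'$. It lowers $\mathbb Eg$ by at most $\sum_zp_zd_{\rm TV}(q_z,q'_z)$, and it does not increase the mutual information. Exchanging $q$ and $q'$ proves the first claim.

For the second claim, apply the kernel independently to each synthetic label in Section 2.2. The new labels have the law required for $q'$. If we keep the permutation that was optimal for the old labels, the conditional expected loss is at most
$$\delta_\infty\sum_i\big(\max_yG_{iy}-\min_yG_{iy}\big).$$
Given the data, this has expectation at most $C\lambda\delta_\infty$. By symmetry, $V(\lambda)$ changes by at most $C\delta_\infty$, and (5) completes the proof. ∎
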